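\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{col}{Corollary}
\def\E{\mathbb{E}}
\def\bbR{\mathbb{R}}
\def\cS{\mathcal{S}}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\Tr{\operatorname{Tr}}
\def\opt{\mathrm{opt}}

\title{Optimal Sample Selection in Softmax Regression:\\ A Short Proof Without Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training on a small weighted subsample saves labels and computation. For linear softmax regression, Lin, Liu, Ye, Lian, Yao and Zhang identified the sampling ratios that minimize the expected excess loss to leading order, both when the labels are known (coreset selection) and when they are not (active learning). Their argument rests on a central limit theorem for the subsample estimator, the convergence rate of the full-data estimator, and matrix concentration.

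We give a short proof that cites none of these results. One expansion at the true parameter reduces both problems to the second moment of a sample mean. The remainder is controlled by the fact that a small change of the logits multiplies each class probability by a factor near one. The only outside tool beyond elementary probability is the Marcinkiewicz--Zygmund inequality. The proof treats the expected loss itself, allows unbounded covariates, and shows that the stated ratios attain the minimum.
\end{abstract}

\section{Introduction}
When a dataset is too costly to label or to train on, one can draw a few points at random and weight each by its inverse sampling probability. The quality of the fitted model then depends on how these probabilities are chosen.

The problem has two versions. In coreset selection the probabilities may use inputs and labels. In active learning they may use the inputs only. The main theorem of Lin et al.\ \cite[Theorem~1]{lin} gives the optimal probabilities for both versions in softmax regression, and is the basis of their COPS algorithm.

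The proof in \cite{lin} splits the estimation error at the full-data maximum likelihood estimator (MLE). It imports the asymptotic normality of the subsample estimator from \cite{yao}, and discards a cross term by treating that estimator as conditionally unbiased. It then compares Hessians using the $\sqrt n$-consistency of the MLE and the matrix Hoeffding inequality, in a lemma that assumes bounded covariates. A complete version of this route must also pass from the limiting distribution to actual moments.

We prove the theorem directly. The simplifications are the following.
\begin{itemize}
\item \textbf{One expansion for both problems.} We expand at the true parameter, so no cross term arises. The leading term is computed exactly, and the two problems differ only in what is conditioned on.
\item \textbf{A deterministic error bound.} One inequality, valid for every subsample, bounds the estimation error by the errors of two sample means. It gives consistency, the rate and uniform integrability at once, and it covers the full-data MLE too.
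\item \textbf{Relative perturbation bounds.} An elementary property of the softmax function controls the Hessian and the effect of plugging in the MLE. It takes the place of third derivatives and matrix concentration.
\end{itemize}

\section{Related Works}
\paragraph{Statistical Subsampling Methods.}
The usual method is to prove asymptotic normality and then minimize a trace of the limiting covariance \cite{wzm,yao,ting,wzw}. Wang, Zhu and Ma \cite{wzm} point out that this does not by itself control expectations. Zhu and Jiang \cite{zhu} expand the actual mean squared error about the full-data solution on a compact convex parameter set. They assume weighted fourth moments of gradients, Hessians and Lipschitz constants, which the hypotheses of \cite{lin} do not supply. Wang and Xi \cite{xi} give a second-order risk expansion for Poisson sampling, with sampling scores bounded away from zero and infinity. Linearizing the estimating equation, the variance formula for weighted sampling \cite{hh} and the final Cauchy--Schwarz step are standard in this literature, and we use all three.

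\paragraph{Active Learning.}
Imberg, Jonasson and Axelson-Fisk \cite{imberg} optimize sampling probabilities for prediction error. The treatment closest to ours is that of Kolossov, Montanari and Tandon \cite{kmt}, who also expand at the population parameter. They rely on the general asymptotic theory of M-estimators, and study a truncated risk under independent inclusions with population-level scores. Here the linearization is proved from scratch and in expectation, and the scores are evaluated at the MLE.

\paragraph{Self-Concordance.}
The Hessian comparison in Lemma~\ref{lem:softmax} is the generalized self-concordance bound of Bach \cite{bach}; see \cite{marteau} for the softmax loss. We include a direct derivation.

\section{Theoretical Analysis}
\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms and $\preceq$ for the semidefinite order. The labeled pool is $\cS=\{(x_i,y_i)\}_{i=1}^n$ and its inputs are $\cS_X=\{x_i\}_{i=1}^n$. The subsample size is $r=r_n\le n$. Limits are taken as $n,r\to\infty$, with the dimension and the number of classes fixed.

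\subsection{Optimal Sampling in Linear Softmax Regression}
Let $x\in\bbR^d$, $y\in\{0,\dots,K\}$, $\beta=(\beta_1,\dots,\beta_K)\in\bbR^{Kd}$ and $\beta_0=0$. The class probabilities and the loss are
\[
p_k(\beta;x)=\frac{\exp(x^\top\beta_k)}{\sum_{l=0}^K\exp(x^\top\beta_l)},
\qquad \ell_\beta(x,y)=-\log p_y(\beta;x).
\]
Put $p=(p_k)_{k=1}^K$, $s=(\mathbf 1\{y=k\}-p_k)_{k=1}^K$, $\psi=ss^\top$ and $\phi=\operatorname{diag}(p)-pp^\top$. The gradient and Hessian of the loss are
\[
g_\beta=-s\otimes x,\qquad H_\beta=\phi\otimes xx^\top,
\qquad\text{and}\qquad g_\beta g_\beta^\top=\psi\otimes xx^\top .
\]
The coefficients range over a compact convex set $\Theta$ with the true parameter $\beta^*$ in its interior. The model is well specified: given $\cS_X$, the labels are independent with probabilities $p_k(\beta^*;x_i)$, and the test distribution $\cD$ has the same conditional law. We abbreviate $g=g_{\beta^*}$, $H=H_{\beta^*}$, $g_i=g(x_i,y_i)$ and $H_i=H(x_i)$. Since $p$ and $\phi$ are the mean and covariance of the vector of class indicators,
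\begin{equation}\label{eq:info}
\E[g\mid x]=0,\qquad \E[gg^\top\mid x]=H.
\end{equation}

A sampling ratio is a probability vector $\pi=(\pi_i)_{i=1}^n$ determined by $\cS$, with $\pi_i>0$ whenever $x_i\ne0$. Points with $x_i=0$ have constant loss, and for them we read $0/0$ as $0$. Given $\cS$, draw $i_1,\dots,i_r$ independently from $\pi$ and set
\[
P_nf=\frac1n\sum_{i=1}^nf(x_i,y_i),\qquad
\bar Pf=\frac1r\sum_{j=1}^r\frac{f(x_{i_j},y_{i_j})}{n\pi_{i_j}} .
\]
Then $\E[\bar Pf\mid\cS]=P_nf$ for every $f$ vanishing at $x=0$. The MLE $\hat\beta$ and the subsample estimator $\bar\beta$ are measurably chosen minimizers over $\Theta$ of $P_n\ell_\beta$ and $\bar P\ell_\beta$. With $\cL(\beta;\cD)=\E_\cD\ell_\beta$, define
\[
R(\beta)=\cL(\beta;\cD)-\cL(\beta^*;\cD),\qquad
M=\E_\cD H,\qquad M_n=P_nH,\qquad \hat M=P_nH_{\hat\beta}.
\]

\paragraph{Coreset Selection and Active Learning.}
Let $\cG=\sigma(\cS)$ for coreset selection and $\cG=\sigma(\cS_X)$ for active learning. In both problems the competing ratios are $\cG$-measurable, and the objective is the expected excess loss
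\[
\cE(\pi)=\E\big[R(\bar\beta)\mid\cG\big].
\]

\begin{ass}\label{ass:1}
$M_n\to M\succ0$ in probability, $P_n\|x\|^3=O_P(1)$, and $\E_\cD\|x\|^3<\infty$.
\end{ass}
\begin{ass}\label{ass:2}
For some $\delta>0$, $\;n^{-(2+\delta)}\sum_i\pi_i^{-1-\delta}\|x_i\|^{2+\delta}=O_P(1)$.
\end{ass}
Assumption~\ref{ass:1} is the first assumption of \cite{lin}. The sum of cubes is printed there with the factor $n^{-2}$, but the condition is described as a bound on $\E\|x\|^3$ and comes from \cite{wzm}, where the factor is $n^{-1}$. We use this intended form. Assumption~\ref{ass:2} is the last of the conditions in the second assumption of \cite{lin}; we do not need the others.

\begin{thm}[Optimal sampling in linear softmax regression]\label{thm:main}
Let Assumption~\ref{ass:1} hold. Define scores $u_i\ge0$ as follows.
\begin{itemize}
\item[(a)] For coreset selection,
$u_i^2=\Tr\big((\psi(\hat\beta;x_i,y_i)\otimes x_ix_i^\top)\,\hat M^{-1}\big)$.
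\item[(b)] For active learning,
$u_i^2=\Tr\big((\phi(\hat\beta;x_i)\otimes x_ix_i^\top)\,\hat M^{-1}\big)$.
\end{itemize}
Take $u_i=1$ if $\hat M$ is singular. Let $\pi_i^\opt=u_i/\sum_ju_j$ and $\bar u=n^{-1}\sum_ju_j$. In each case there is a term $T$, not depending on the ratio, such that for every $\cG$-measurable $\pi$ satisfying Assumption~\ref{ass:2},
\begin{align}
\cE(\pi)&=T+\frac1{2rn^2}\sum_{i=1}^n\frac{u_i^2}{\pi_i}+o_P(1/r),\label{eq:any}\\
\cE(\pi^\opt)&=T+\frac{\bar u^2}{2r}+o_P(1/r).\label{eq:opt}
\end{align}
Both $\bar u$ and $1/\bar u$ are $O_P(1)$, and
\begin{equation}\label{eq:gap}
\cE(\pi)-\cE(\pi^\opt)=\frac{\bar u^2}{2r}\sum_{i=1}^n\frac{(\pi_i-\pi_i^\opt)^2}{\pi_i}+o_P(1/r).
\end{equation}
Thus $\pi^\opt$ minimizes the expected excess loss to leading order, and $\pi$ does as well if and only if the sum in \eqref{eq:gap} tends to zero in probability.
\end{thm}

Optimality in \cite{lin} is also meant after dropping higher-order terms. The criteria displayed there are \eqref{eq:any} without $T$ and the factor $1/2$, neither of which affects the minimizer. We do not assume that $\pi^\opt$ satisfies Assumption~\ref{ass:2}. In case (b) it is an oracle rule, because $\hat\beta$ involves the labels, and \eqref{eq:opt} takes this dependence into account.

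The proof, in Appendix~\ref{app:main}, shows that $R(\bar\beta)$ may be replaced in expectation by $\frac12\|\bar Pg\|_*^2$, where $\|z\|_*^2=z^\top M^{-1}z$. Given $\cS$, the vector $\bar Pg$ is a mean of $r$ independent, identically distributed terms with expectation $P_ng$. Hence, exactly,
\begin{equation}\label{eq:var}
\E\big[\|\bar Pg\|_*^2\mid\cS\big]
=\Big(1-\frac1r\Big)\|P_ng\|_*^2+\frac1{rn^2}\sum_{i=1}^n\frac{\|g_i\|_*^2}{\pi_i}.
\end{equation}
Case (a) minimizes the last sum as it stands. Case (b) first averages it over the labels, which by \eqref{eq:info} turns $\psi$ into $\phi$. For $K=1$ these two matrices are scalars, and the theorem reads as follows.

\begin{col}[Logistic regression]
Let $K=1$ and $\hat p_i=p_1(\hat\beta;x_i)$. The optimal ratio of Theorem~\ref{thm:main} is proportional to $|y_i-\hat p_i|\,(x_i^\top\hat M^{-1}x_i)^{1/2}$ for coreset selection, and to $(\hat p_i(1-\hat p_i)\,x_i^\top\hat M^{-1}x_i)^{1/2}$ for active learning.
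\end{col}

\section{Conclusion}
Both optimal ratios of \cite{lin} follow from the identity \eqref{eq:var}. To connect it with the expected loss, a relative perturbation bound for the softmax function and a moment inequality for independent sums are enough. No limiting distribution is needed.

\appendix
\section{Proof of the Main Result}\label{app:main}
Let $3\lambda$ be the least eigenvalue of $M$. By Assumption~\ref{ass:1}, the event
\[
\Omega_L=\{M_n\succeq2\lambda I,\ \ P_n\|x\|^3\le\lambda L\}
\]
has probability arbitrarily close to one once $L$ and $n$ are large. It depends only on $\cS_X$, so it belongs to $\cG$. It therefore suffices to fix $L$ and prove all $O_P$ and $o_P$ statements on $\Omega_L$. \emph{Both appendices work on this event.} The letter $C$ denotes deterministic constants that may depend on $L$ but not on $n$ or $r$. Put
\[
v_i=\big(\E[\|g_i\|_*^2\mid\cG]\big)^{1/2},\qquad \bar v=\frac1n\sum_iv_i,\qquad
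T=\frac12\Big(1-\frac1r\Big)\E\big[\|P_ng\|_*^2\mid\cG\big].
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We treat cases (a) and (b) together, using the lemmas of Appendix~\ref{app:lemmas}.

\textbf{Part 1: a competing ratio.}
Since $\|g_i\|\le\sqrt2\|x_i\|$ and $\pi$ is $\cG$-measurable, Assumption~\ref{ass:2} gives the hypothesis \eqref{eq:moment} of Lemma~\ref{lem:expand} with $q=2+\delta$. Therefore
\[
\cE(\pi)=T+\frac{V}{2r}+o_P(1/r),\qquad V=\frac1{n^2}\sum_i\frac{v_i^2}{\pi_i}.
\]
By \eqref{eq:moment} and Jensen's inequality, $V=O_P(1)$. By Lemma~\ref{lem:plug}, replacing every $v_i$ with $u_i$ multiplies $V$ by $1+o_P(1)$. This proves \eqref{eq:any}.

\textbf{Part 2: the ratio $\pi^\opt$.}
Take $A$ and $\rho$ from Lemma~\ref{lem:plug}. Let $\pi_i'=\pi_i^\opt$ on $A$ and $\pi'_i=v_i/(n\bar v)$ off $A$. Since $R$ is bounded on $\Theta$,
\[
|\cE(\pi')-\cE(\pi^\opt)|\le C\Pr(A^c\mid\cG)=o_P(1/r).
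\]
Whatever the labels, $n\pi_i'$ lies between the $\cG$-measurable numbers $\rho^{-2}v_i/\bar v$ and $\rho^2v_i/\bar v$. Using $\|g_i\|^3\le C\|x_i\|\|g_i\|_*^2$ and $v_i\le C\|x_i\|$, we obtain
\begin{gather*}
\E\Big[\frac1{n^3}\sum_i\frac{\|g_i\|^3}{(\pi_i')^2}\Bigm|\cG\Big]\le C\rho^4\bar v^2P_n\|x\|=O_P(1),\\
\rho^{-2}\bar v^2\le\E\Big[\frac1{n^2}\sum_i\frac{\|g_i\|_*^2}{\pi_i'}\Bigm|\cG\Big]\le\rho^2\bar v^2 .
\end{gather*}
So Lemma~\ref{lem:expand} applies with $q=3$ and gives $\cE(\pi')=T+\bar v^2/(2r)+o_P(1/r)$. As $\bar v\le C$ and $\bar u=(1+o_P(1))\bar v$, this proves \eqref{eq:opt}.

\textbf{Part 3: comparison.}
Equation \eqref{eq:gap} follows from the Cauchy--Schwarz identity
\[
\frac1{n^2}\sum_i\frac{u_i^2}{\pi_i}
=\bar u^2\sum_i\frac{(\pi_i^\opt)^2}{\pi_i}
=\bar u^2+\bar u^2\sum_i\frac{(\pi_i-\pi_i^\opt)^2}{\pi_i}.
\]
Finally, \eqref{eq:h} below gives $\lambda\le CP_n\|g\|_*$. Conditioning on $\cG$ and applying Jensen's inequality yields $\lambda\le C\bar v$, so $1/\bar u=O_P(1)$.
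\end{proof}

\section{Supporting Lemmas}\label{app:lemmas}
We use the Marcinkiewicz--Zygmund inequality \cite[Section~10.3]{chow}, applied coordinatewise. For $q\ge2$ and independent centered random vectors $\xi_j$ in a fixed finite-dimensional normed space, it states that
\begin{equation}\label{eq:mz}
\E\Big\|\sum_j\xi_j\Big\|^q\le C_q\,\E\Big(\sum_j\|\xi_j\|^2\Big)^{q/2}.
\end{equation}
Given $\cS_X$, the $g_i$ are independent and centered, and $\|g_i\|\le\sqrt2\|x_i\|$ because $\|s\|\le\sqrt2$. Hence
\begin{equation}\label{eq:pool}
\E\big[\|P_ng\|^q\mid\cS_X\big]\le C_q\,n^{-q/2}\qquad\text{for every }q\ge2 .
\end{equation}

\begin{lemma}[Softmax bounds]\label{lem:softmax}
For all $x,y,\beta$, with $a=\|x\|\|\beta-\beta^*\|$,
\[
e^{-2a}H\preceq H_\beta\preceq e^{2a}H,\qquad \|g_\beta-g\|\le(e^{2a}-1)\|g\|.
\]
Moreover, $\|H_\beta\|\le\|x\|^2$ and $\|H\|\le\sqrt K\|x\|\|g\|$.
\end{lemma}
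\begin{proof}
From $\beta^*$ to $\beta$ each logit moves by at most $a$, so each of $p_0,\dots,p_K$ changes by a factor in $[e^{-2a},e^{2a}]$. The same is then true of $s_k$, which equals $-p_k$ or $\sum_{l\ne k}p_l$. It is also true of the variance
\[
z^\top\phi z=\min_{c\in\bbR}\sum_{k=0}^Kp_k(z_k-c)^2\qquad(z\in\bbR^K,\ z_0=0).
\]
This proves the first two bounds. The others follow from
$\|\phi\|\le\sum_{k=1}^Kp_k(1-p_k)\le\min\{1,\sum_{k=1}^K|s_k|\}$.
\end{proof}

For $B>0$ let $h_B=H\,\mathbf 1\{\|x\|\le B\}$. Considering $\|x\|\le B$ and $\|x\|>B$ separately, the lemma gives
\begin{equation}\label{eq:sandwich}
e^{-2Bt}h_B\preceq H_\beta\preceq e^{2Bt}h_B+B^{-1}\|x\|^3I
\qquad\text{whenever }\|\beta-\beta^*\|\le t .
\end{equation}
Its last bound, and \eqref{eq:sandwich} with $t=0$ and $B=L$, also give
\begin{equation}\label{eq:h}
\|h_B\|\le\sqrt K B\|g\|,\qquad P_nh_L\succeq M_n-\lambda I\succeq\lambda I .
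\end{equation}

\begin{lemma}[Deterministic error bound]\label{lem:error}
Let $U=\|\bar Pg\|+\|(\bar P-P_n)h_L\|$. For all labels, all subsamples and all choices of minimizers,
\[
\|\bar\beta-\beta^*\|\le CU,\qquad \|\hat\beta-\beta^*\|\le C\|P_ng\|.
\]
\end{lemma}
\begin{proof}
Let $\Delta=\bar\beta-\beta^*$ and let $D$ be the diameter of $\Theta$. By the fundamental theorem of calculus,
\begin{equation}\label{eq:ftc}
\bar Pg_{\bar\beta}=\bar Pg+J\Delta,\qquad J=\int_0^1\bar PH_{\beta^*+\tau\Delta}\,d\tau .
\end{equation}
Minimality over the convex set $\Theta$ gives $\Delta^\top\bar Pg_{\bar\beta}\le0$, so $\Delta^\top J\Delta\le\|\bar Pg\|\|\Delta\|$. By \eqref{eq:sandwich}, $\bar Ph_L\preceq e^{2LD}J$. With \eqref{eq:h} and $\|\Delta\|\le D$, we get
\[
\lambda\|\Delta\|^2\le\Delta^\top(P_nh_L)\Delta
\le e^{2LD}\|\bar Pg\|\|\Delta\|+D\,\|(\bar P-P_n)h_L\|\|\Delta\| .
\]
This is the first bound. The same argument with $P_n$ in place of $\bar P$ gives the second.
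\end{proof}

\begin{lemma}[Expected loss]\label{lem:expand}
Let $\pi$ be any sampling ratio, not necessarily $\cG$-measurable, such that for some $q>2$
\begin{equation}\label{eq:moment}
\E\Big[\sum_i\pi_i\Big\|\frac{g_i}{n\pi_i}\Big\|^q\Bigm|\cG\Big]=O_P(1).
\end{equation}
Then
\[
\cE(\pi)=T+\frac1{2r}\,\E\Big[\frac1{n^2}\sum_i\frac{\|g_i\|_*^2}{\pi_i}\Bigm|\cG\Big]+o_P(1/r).
\]
\end{lemma}
\begin{proof}
Let $W=r\,\big|R(\bar\beta)-\frac12\|\bar Pg\|_*^2\big|$. By \eqref{eq:var}, it suffices to show that $\E[W\mid\cG]=o_P(1)$. By \eqref{eq:info} and dominated convergence, $\nabla R(\beta^*)=0$, and $\nabla^2R(\beta)=\E_\cD H_\beta$ is bounded and continuous. Thus
\begin{equation}\label{eq:taylor}
0\le R(\beta^*+z)\le C\|z\|^2,\qquad R(\beta^*+z)=\tfrac12z^\top Mz+o(\|z\|^2)\quad(z\to0).
\end{equation}

\emph{A moment of $W$ is bounded.}
Suppose that $\|f\|\le\sqrt K\|g\|$ pointwise. Applying \eqref{eq:mz} to the $r$ centered draws, and then Jensen's inequality, gives
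\begin{equation}\label{eq:sub}
\E\big[\|(\bar P-P_n)f\|^q\mid\cS\big]\le Cr^{-q/2}\sum_i\pi_i\Big\|\frac{g_i}{n\pi_i}\Big\|^q .
\end{equation}
This covers $f=g$ and, by \eqref{eq:h}, $f=h_B/B$ for every $B$. Also, \eqref{eq:pool} and Markov's inequality give $\E[\|P_ng\|^q\mid\cG]=O_P(n^{-q/2})$. Since $r\le n$, these bounds and \eqref{eq:moment} yield $\E[U^q\mid\cG]=O_P(r^{-q/2})$. By Lemma~\ref{lem:error} and \eqref{eq:taylor}, $W\le CrU^2$. Hence $\E[W^{q/2}\mid\cG]=O_P(1)$, and both $\bar Pg$ and $\Delta=\bar\beta-\beta^*$ are $O_P(r^{-1/2})$.

\emph{$W$ tends to zero in probability.}
Take $B=r^{1/4}$. By \eqref{eq:sandwich}, the matrix $J$ in \eqref{eq:ftc} satisfies
\[
e^{-2B\|\Delta\|}\bar Ph_B\preceq J\preceq e^{2B\|\Delta\|}\bar Ph_B+B^{-1}(\bar P\|x\|^3)\,I .
\]
Here $B\|\Delta\|=o_P(1)$, and $\bar P\|x\|^3=O_P(1)$ because its mean given $\cS$ is at most $\lambda L$. Further, $(\bar P-P_n)h_B=O_P(Br^{-1/2})$ by \eqref{eq:sub} and \eqref{eq:moment}, and $\|P_nh_B-M_n\|\le\lambda L/B$. Therefore $J\to M$ in probability. With probability tending to one, $\bar\beta$ is interior to $\Theta$, and then \eqref{eq:ftc} reads $J\Delta=-\bar Pg$. So $\Delta=-M^{-1}\bar Pg+o_P(r^{-1/2})$, and \eqref{eq:taylor} gives $W=o_P(1)$.

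To finish, note that for every $t>0$,
\[
\E[W\mid\cG]\le\E[\min\{W,t\}\mid\cG]+t^{1-q/2}\,\E[W^{q/2}\mid\cG].
\]
For fixed $t$ the first term tends to zero in mean, by bounded convergence. The second is $t^{1-q/2}O_P(1)$. Let $n\to\infty$ and then $t\to\infty$.
\end{proof}

\begin{lemma}[Plugging in the MLE]\label{lem:plug}
There are an event $A$ determined by $\cS$ and a variable $\rho\ge1$ determined by $\cS_X$ such that $\Pr(A^c\mid\cG)=o_P(1/r)$, $\rho=1+o_P(1)$ and, for all large $n$,
\[
\rho^{-1}v_i\le u_i\le\rho\,v_i\qquad\text{for all $i$, on $A$}.
\]
\end{lemma}
\begin{proof}
Let $A=\{\|P_ng\|\le n^{-2/5}\}$. By \eqref{eq:pool} with $q=12$, $\Pr(A^c\mid\cS_X)\le Cn^{-6/5}$. Markov's inequality then gives $\Pr(A^c\mid\cG)=O_P(n^{-6/5})=o_P(1/r)$.

We have $\max_i\|x_i\|\le(n\lambda L)^{1/3}$, so on $A$ Lemma~\ref{lem:error} gives $\max_i\|x_i\|\|\hat\beta-\beta^*\|\le Cn^{-1/15}$. By Lemma~\ref{lem:softmax}, for large $n$ the quantities $\|g_{\hat\beta}(x_i,y_i)\|_*$, $H_{\hat\beta}(x_i)$ and $\hat M$ are within a factor $1+Cn^{-1/15}$ of $\|g_i\|_*$, $H_i$ and $M_n$, respectively. Matrices are compared here in the semidefinite order. Since $M_n,M\succeq2\lambda I$, these two matrices are within a factor $1+C\|M_n-M\|$ of each other. By \eqref{eq:info}, the scores are
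\begin{align*}
\text{(a)}\quad u_i^2&=g_{\hat\beta}(x_i,y_i)^\top\hat M^{-1}g_{\hat\beta}(x_i,y_i), & v_i^2&=g_i^\top M^{-1}g_i;\\
\text{(b)}\quad u_i^2&=\Tr\big(H_{\hat\beta}(x_i)\hat M^{-1}\big), & v_i^2&=\Tr\big(H_iM^{-1}\big).
\end{align*}
Inversion reverses the semidefinite order, and the trace of a product of two positive semidefinite matrices is monotone in each. So the claim holds with $\rho=1+C(n^{-1/15}+\|M_n-M\|)$.
\end{proof}

\paragraph{Remark (unconstrained minimizers).}
As in \cite{lin}, we assumed that the coefficients lie in a compact set. Over all of $\bbR^{Kd}$ a separable subsample has no minimizer, so the expected loss needs a convention \cite{wzm}. Theorem~\ref{thm:main} also holds for unconstrained minimizers if $R$ is capped at any fixed $c>0$ and set to $c$ when no minimizer exists.

Indeed, when $U$ is below a small constant, Lemma~\ref{lem:error} shows that all minimizers over $\Theta$ are interior and satisfy $R\le c$. By convexity they are then exactly the unconstrained minimizers. Under \eqref{eq:moment}, the complementary event has conditional probability $O_P(r^{-q/2})=o_P(1/r)$, so Lemma~\ref{lem:expand} is unchanged. Likewise, $\hat\beta$ is the unconstrained MLE on $A$ for large $n$, and the proof does not depend on how the scores are defined off $A$.

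\end{document}
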